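\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathrm{ex}}

\title{From Teaching to Certifying Membership in Large Concept Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Goschin proved that the teaching dimension $TD$ and the $1$-certificate
complexity $C^1$ of a concept class $\F$ on $N$ instances satisfy
$TD+C^1\ge N$. We strengthen this to
\[
TD+C^1\ \ge\ \max\Big\{N,\ \log_2|\F|+\frac{(C^1)^2}{14N}\Big\},
\]
and show that the quadratic term is optimal up to a constant factor for
certificate sizes from $N^{3/4}$ to $N$. We also show that a class with
$TD+C^1=N+o(N)$ has at most $\binom{N}{\lfloor TD/2\rfloor}2^{o(N)}$ members,
and we give worst case and average case improvements whose gain does not
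depend on $N$.
\end{abstract}

\section{Introduction}
Suppose a teacher first convinces a learner that a hidden function belongs to
a known class, and then shows which member it is. If some instance was used in
neither step, its label could be flipped without the learner noticing. So the
two proofs together must mention every instance. This is the main theorem of
Goschin \cite{gos12}: for every member $f$ of a class $\F$ on $N$ instances,
\begin{equation}\label{E_Gos}
TD_\F(f)+C^1_\F(f)\ge N.
\end{equation}
The same bound follows for the worst case measures and for their averages.

Subcubes meet this bound for every certificate size, so an improvement has to
use more information about the class. We use only its cardinality. Our goal is
to show that in a large class the two proofs are forced to overlap, and to
measure by how much.

{\bf Motivation.} There are two general reasons for a class to be hard to
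teach: it may have short certificates, or it may have many members. The known
bound for each reason is essentially tight when taken alone. We show that the
two reasons reinforce each other. For example, let $|\F|=2^{N-o(N)}$ and
$C^1\le N/2$. Each known bound then gives a teaching dimension of at least about
$N/2$, while our main theorem gives $(\frac12+\frac1{56}-o(1))N$.

{\bf Related Work.} The teaching dimension was introduced by Goldman and Kearns
\cite{gol95}, and certificate complexity is surveyed in \cite{buh02}. We know
of no later work that sharpens (\ref{E_Gos}) directly, but two lines of
research bear on it.

The first bounds the size of a class by its teaching dimension. In the language
of irredundant families of subcubes, Meshulam \cite{mes92} proved that
$TD\le w\le N$ implies
\begin{equation}\label{E_Mes}
|\F|\le 2^N\binom Nw\Big/\sum_{i\ge w}\binom Ni .
\end{equation}
Ellis \cite{ell11} derived (\ref{E_Mes}) from the set-pair inequality of
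Bollob\'as \cite{bol65} and showed that it is always tight within a factor $e$.
The same question was studied for witness codes \cite{coh09}, and a Sauer-type
bound holds for the recursive teaching dimension \cite{sam14}. These results do
not involve certificates. For $w\ge N/2$ they allow $|\F|=2^{N-o(N)}$.

The second line bounds the average sensitivity of a formula of bounded width
\cite{tra09,ama11,sch13}. It improves the average case of (\ref{E_Gos}) for
classes that contain more than half of all functions. Section \ref{S_Average}
makes the comparison.

{\bf Contributions.} Our main result (Section \ref{S_Main}) is the inequality in
the abstract. The technique behind it also improves (\ref{E_Mes}) by an
exponential factor for classes that nearly meet the worst case form of
(\ref{E_Gos}). The second result (Section \ref{S_Tight}) is a construction that
matches the main inequality up to the constant. Finally (Section \ref{S_Free}),
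we prove bounds that remain useful when certificates are very short compared
with $N$. Table \ref{Tab} lists some consequences.

\begin{table}[ht]
\caption{Previous and new bounds ($\gamma,\omega\in(0,1)$ are fixed, $h$ is the
binary entropy, and $o(N)$ terms are omitted in the first two rows)}\label{Tab}
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Assumption & Previous & This paper\\ \hline
$\log|\F|=N$, $C^1=\gamma N\le N/2$ & $TD\ge(1-\gamma)N$
 & $TD\ge(1-\gamma+\gamma^2/14)N$\\ \hline
$TD=\omega N$, $TD+C^1=N$ & $\log|\F|\le h(\min\{\omega,\frac12\})N$
 & $\log|\F|\le h(\omega/2)N$\\ \hline
$|\F|=2^{N-1}$ & $aTD+C^1\ge N$
 & $aTD+(\sqrt3-1)C^1\ge N-\frac12$\\ \hline
\end{tabular}
\end{table}

\section{Setting and Notation}
Let $X$ be a set of $N\ge1$ instances. A class is a nonempty set
$\F\subseteq\{0,1\}^X$. A sample $T$ is a labeling of a subset
$V_T\subseteq X$. We write $f^x$ for $f$ with its label at $x$ flipped, and
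$f^{xy}$ for $(f^x)^y$. The logarithm $\log$ is to base $2$, and
$h(u)=-u\log u-(1-u)\log(1-u)$.

{\bf Teaching and Certifying.} Both kinds of proof are sets of instances.

\begin{definition}
Let $f\in\F$. A set $W\subseteq X$ is a teaching set for $f$ if no other member
of $\F$ agrees with $f$ on $W$. A set $C\subseteq X$ is a certificate for $f$
if every function that agrees with $f$ on $C$ lies in $\F$. The least sizes of
such sets are $TD_\F(f)$ and $C^1_\F(f)$. Their maxima over $f\in\F$ are
$TD(\F)$ and $C^1(\F)$, and their averages are $aTD(\F)$ and $aC^1(\F)$.
\end{definition}

{\bf Excess and Deficiency.} The next two quantities measure how far a class is
from equality in Goschin's bound and how far it is from containing all
functions.

\begin{definition}
The excess of $\F$ is $\ex(\F)=TD(\F)+C^1(\F)-N$. Its deficiency is
$\delta(\F)=N-\log|\F|$. For integers $c$ and $k$ with $0\le c\le N$, we call
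$\F$ a $(c,k)$-class if $C^1(\F)\le c$ and $TD(\F)\le N-c+k$.
\end{definition}

Every class is a $(C^1(\F),\ex(\F))$-class. Given a $(c,k)$-class, we fix for
each member $f$ a teaching set $W_f$ of size at most $N-c+k$ and a certificate
$C_f$ of size exactly $c$, padding a shorter one if necessary. We will use
Goschin's argument in the following form.

\begin{fact}\label{F_Basic}
Let $f$ be a member of a $(c,k)$-class and let $g$ agree with $f$ on $C_f$.
Then $g\in\F$, $W_g\supseteq X\setminus C_f$ and $|W_g\cap C_f|\le k$. In
particular $k\ge0$.
\end{fact}

\begin{proof}
We have $g\in\F$ because $C_f$ is a certificate. For $x\notin C_f$ we likewise
have $g^x\in\F$, so $x\in W_g$. This accounts for $N-c$ elements of $W_g$.\qed
\end{proof}

\subsection{Three Examples}\label{S_Examples}
{\bf Subcubes.} Fix the labels of $c$ instances. Then $C^1=c$ and $TD=N-c$, so
the excess is $0$ and the deficiency is $c$.

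{\bf Middle layers.} For even $c\ge2$, require exactly half of $c$ given
instances to have label $1$. Then $C^1=c$ and $TD=N-c/2$, so the excess is
$c/2$ and the deficiency is at most $\log(c+1)$.

{\bf Tribes} \cite{ben85}. Split $X$ into blocks of size $c$ and require some
block to be all ones. Then $C^1=c$. A member with exactly one such block is
taught by the complement of that block, so it meets (\ref{E_Gos}) with
equality.

\section{Teaching and Certifying in Large Classes}\label{S_Main}
The first two examples show that either the excess or the deficiency can be
small. The main theorem bounds their sum from below.

\begin{theorem}\label{T_Main}
For any class $\F$ on $N$ instances,
\[
TD(\F)+C^1(\F)\ \ge\ \max\Big\{N,\ \log|\F|+\frac{C^1(\F)^2}{14N}\Big\}.
\]
\end{theorem}

The proof has three steps. A random restriction removes the few instances that
a teaching set shares with a certificate. We then forget the labels of the
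certificates, which turns them into disjoint events about a random subset of
$X$. Finally we bias this subset towards large sets. If the class were too
large, the probabilities of these events would add up to more than $1$.

\subsection{A Packing Technique}
Forgetting labels is justified by a standard compression argument, which we
include for completeness. A term contains each variable at most once, and the
empty term is true.

\begin{lemma}\label{L_Positive}
Replacing every negated variable in a DNF by the same variable unnegated does
not increase the number of satisfying assignments.
\end{lemma}

\begin{proof}
Treat one variable $y$ at a time. Once the other variables are fixed, the
formula is $A\vee(y\wedge B)\vee(\neg y\wedge B')$ for constants $A,B,B'$, and
it is replaced by $A\vee(y\wedge(B\vee B'))$. The number of satisfying values
of $y$ changes only if $A=0$ and $B=B'=1$, in which case it drops from $2$ to
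$1$.\qed
\end{proof}

For $q>1$ and $0\le a<1$, define the power mean
\[
M_q(a)=\Big(\tfrac12(1+a)^{-1/(q-1)}+\tfrac12(1-a)^{-1/(q-1)}\Big)^{-(q-1)}.
\]
Then $M_2(a)=1-a^2$, and $M_q(a)\to\sqrt{1-a^2}$ as $q\to\infty$. The next
lemma weighs disjoint events with a product measure, a device familiar from
set-pair inequalities \cite{bol65,tuz87}.

\begin{lemma}\label{L_Packing}
Let $\T$ be a set of samples whose domains lie in a set $S$. For $T\in\T$, let
$\iota(T)$ be the probability that a uniformly random labeling of
$S\setminus V_T$ contradicts every other member of $\T$. For any $q>1$ and any
numbers $a_x\in[0,1)$,
\[
\sum_{T\in\T}2^{-|V_T|}\,\iota(T)^q\prod_{x\in V_T}(1+a_x)
\prod_{x\in S\setminus V_T}M_q(a_x)\le1 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal U_T$ consist of the sets $Y\subseteq S$ that contain $V_T$ and
contain no $V_{T'}$ with $T'\in\T\setminus\{T\}$. These families are pairwise
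disjoint. Put $G_T=\{Z\subseteq S\setminus V_T: V_T\cup Z\in\mathcal U_T\}$.

Consider the DNF on $S\setminus V_T$ whose terms are the restrictions of the
samples $T'\ne T$. It is false with probability $\iota(T)$. After all negations
are removed, it is false exactly at the indicator vectors of the sets in $G_T$.
So Lemma \ref{L_Positive} gives $\Pr[Z\in G_T]\ge\iota(T)$ for a uniformly
random $Z\subseteq S\setminus V_T$.

Let $\Lambda(Z)=\prod_{x\in Z}(1+a_x)\prod_{x\in S\setminus(V_T\cup Z)}(1-a_x)$.
H\"older's inequality, applied to the product of
$\mathbf 1_{G_T}\Lambda^{1/q}$ and $\Lambda^{-1/q}$, gives
\[
\E[\mathbf 1_{G_T}\Lambda]\ \ge\
\Pr[Z\in G_T]^q\,\big(\E\Lambda^{-1/(q-1)}\big)^{-(q-1)}
\ \ge\ \iota(T)^q\prod_{x\in S\setminus V_T}M_q(a_x).
\]
Now let $Y$ contain each $x\in S$ independently with probability $(1+a_x)/2$.
Then $\Pr[Y\in\mathcal U_T]=\E[\mathbf 1_{G_T}\Lambda]\prod_{x\in V_T}
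\frac{1+a_x}{2}$, and these probabilities sum to at most $1$.\qed
\end{proof}

We now apply the lemma to random restrictions of a class.

\begin{lemma}\label{L_Master}
Let $\F$ be a $(c,k)$-class. Let $0<p<1$, $q>1$, and $0\le a_x\le\alpha<1$ for
all $x\in X$. Then
\[
\sum_{f\in\F}\ \prod_{x\in C_f}(1+pa_x)\prod_{x\notin C_f}
\big(1-p+pM_q(a_x)\big)\ \le\ 2^N\Big(\frac{1+p\alpha}{1-p}\Big)^{qk}.
\]
\end{lemma}

\begin{proof}
For $f\in\F$ and $S\subseteq X$, consider the functions $g$ that agree with $f$
outside $S\setminus C_f$. All of them lie in $\F$. Let $\rho(f,S)$ be the
fraction of them for which $W_g\cap S\cap C_f=\emptyset$. We first prove that,
for every $S$,
\begin{equation}\label{E_FixedS}
\sum_{f\in\F}\rho(f,S)^q\prod_{x\in S\cap C_f}(1+a_x)
\prod_{x\in S\setminus C_f}M_q(a_x)\le2^N .
\end{equation}

Fix a labeling $z$ of $X\setminus S$. For each $f\in\F$ extending $z$, let
$T_f$ be the restriction of $f$ to $S\cap C_f$. The functions $g$ above are
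exactly the extensions of $z\cup T_f$. Hence $\rho(f,S)$ depends only on $T_f$,
and we write it as $\rho(T_f)$. Let $\T$ be the set of distinct samples $T_f$
with $\rho(T_f)>0$.

No $T'\in\T$ properly extends another $T\in\T$. Otherwise take
$x\in V_{T'}\setminus V_T$. For every $g$ extending $z\cup T'$, the function
$g^x$ extends $z\cup T$ and so lies in $\F$. Thus $x\in W_g$ for every such
$g$, and $\rho(T')=0$.

Next we show that $\rho(T)\le\iota(T)$ for $T\in\T$. Let $g$ extend $z\cup T$,
with $W_g\cap V_T=\emptyset$. Suppose $T'\in\T$ is consistent with $g$ on
$S\setminus V_T$. Then some function extends $T'$ and agrees with $g$ outside
$V_T$. Every such function extends $z\cup T'$, so it lies in $\F$. It also
agrees with $g$ on $W_g$, so it equals $g$. This forces $T'$ to label all of
$V_T$, and to label it as $g$ does. So $T'$ extends $T$, and therefore $T'=T$.
Hence the restriction of $g$ to $S\setminus V_T$ contradicts every other member
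of $\T$, as required.

At most $2^{|S|-|V_T|}$ members $f$ extending $z$ have $T_f=T$. By Lemma
\ref{L_Packing}, the members extending $z$ contribute at most $2^{|S|}$ to
(\ref{E_FixedS}). Summing over $z$ proves (\ref{E_FixedS}).

Now let $S$ contain each instance independently with probability $p$, and fix
$f$. The sets $R=S\cap C_f$ and $U=S\setminus C_f$ are independent. For each
value of $R$,
\[
\Pr[R]\prod_{x\in R}(1+a_x)=\nu(R)\prod_{x\in C_f}(1+pa_x),
\]
where $\nu$ is the product distribution on subsets of $C_f$ that omits $x$ with
probability $(1-p)/(1+pa_x)$. Once $U$ is fixed, the functions $g$ in the
definition of $\rho(f,S)$ do not depend on $R$. Each has $|W_g\cap C_f|\le k$
by Fact \ref{F_Basic}. By Jensen's inequality,
\[
\E_{R\sim\nu}\big[\rho(f,R\cup U)^q\big]\ \ge\
\big(\E_{R\sim\nu}\,\rho(f,R\cup U)\big)^q\ \ge\
\Big(\frac{1-p}{1+p\alpha}\Big)^{qk}.
\]
Also $\E_U\prod_{x\in U}M_q(a_x)=\prod_{x\notin C_f}(1-p+pM_q(a_x))$. Taking
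the expectation of (\ref{E_FixedS}) over $S$ now gives the lemma.\qed
\end{proof}

\subsection{Overlapping Certificates are Costly}
We will deduce Theorem \ref{T_Main} from a stronger statement, which we need
again in Section \ref{S_Free}.

\begin{theorem}\label{T_Overlap}
If $f$ and $g$ are independent uniformly random members of a $(c,k)$-class
$\F$, then
\[
\frac{c^2}{N}\ \le\ \E|C_f\cap C_g|\ \le\ 14\,\big(k+\delta(\F)\big).
\]
\end{theorem}

\begin{proof}
Let $\pi_x=\Pr[x\in C_f]$. Then $\sum_x\pi_x=c$ and
$\E|C_f\cap C_g|=\sum_x\pi_x^2$, so the first inequality is Cauchy--Schwarz.

Apply Lemma \ref{L_Master} with $p=1/5$, $q=2$, $a_x=\pi_x/2$ and
$\alpha=1/2$. Since $((1+p\alpha)/(1-p))^2=121/64<2$, dividing by $|\F|$ gives
\[
\E_f\prod_{x\in C_f}\Big(1+\frac{\pi_x}{10}\Big)
\prod_{x\notin C_f}\Big(1-\frac{\pi_x^2}{20}\Big)\le2^{k+\delta(\F)}.
\]
By concavity of the logarithm,
\[
\sum_{x\in X}\Big[\pi_x\ln\Big(1+\frac{\pi_x}{10}\Big)
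+(1-\pi_x)\ln\Big(1-\frac{\pi_x^2}{20}\Big)\Big]\le(k+\delta(\F))\ln2 .
\]
Use $\ln(1+u)\ge u-u^2/2$ and $\ln(1-u)\ge-u/(1-u)$. A bracket with
$\pi_x=\pi$ is at least
\[
\pi^2\Big(\frac1{10}-\frac{\pi}{200}-\frac{1-\pi}{20-\pi^2}\Big)\ \ge\
\frac{\pi^2}{20}.
\]
The last step uses $\frac{1-\pi}{20-\pi^2}\le\frac{10-\pi}{200}$, which is
equivalent to $180\pi-10\pi^2+\pi^3\ge0$. Since $20\ln2<14$, the theorem
follows.\qed
\end{proof}

\begin{proof}[of Theorem \ref{T_Main}]
Take $c=C^1(\F)$ and $k=\ex(\F)$. Fact \ref{F_Basic} gives the bound $N$.
Theorem \ref{T_Overlap} gives the other bound, because
$k+\delta(\F)=TD(\F)+C^1(\F)-\log|\F|$.\qed
\end{proof}

\subsection{Classes Close to Equality are Small}
Theorem \ref{T_Main} goes beyond Goschin's bound when
$\delta(\F)<C^1(\F)^2/(14N)$. Other parameters in Lemma \ref{L_Master} reach
much smaller classes. If $TD=\omega N$, then (\ref{E_Mes}) bounds
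$\frac1N\log|\F|$ by $h(\min\{\omega,\frac12\})+o(1)$, and this rate is
attained by a layer of the cube. When the excess is small, $\omega$ can be
halved.

\begin{theorem}\label{T_Half}
Fix $\omega\in[0,1]$. If $TD(\F)=(\omega+o(1))N$ and $\ex(\F)=o(N)$ as
$N\to\infty$, then $\log|\F|\le(h(\omega/2)+o(1))N$.
\end{theorem}

\begin{proof}
The case $\omega=0$ follows from (\ref{E_Mes}), so let $\omega>0$. We have
$C^1(\F)=(1-\omega+o(1))N$. Apply Lemma \ref{L_Master} with fixed $p,q$ and
$a_x=\alpha=1-\omega$. Its right side is $2^{N+o(N)}$, so
\[
\limsup\frac{\log|\F|}{N}\le1-(1-\omega)\log(1+p\alpha)
-\omega\log\big(1-p+pM_q(\alpha)\big).
\]
As $p\to1$ and $q\to\infty$, the right side tends to
\[
1-(1-\omega)\log(2-\omega)-\frac\omega2\log\big(\omega(2-\omega)\big),
\]
which equals $h(\omega/2)$.\qed
\end{proof}

\section{A Matching Construction}\label{S_Tight}
In subcubes and middle layers, the excess and the deficiency add up to
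$\Theta(c)$. In this section we bring the sum down to $O(c^2/N)$ by keeping a
random set of leaves of a random decision tree.

\begin{theorem}\label{T_Tree}
Let $1\le c\le N$ be integers, let $\lambda=\lfloor N/c\rfloor$, and let $b>0$.
There is a $(c,k)$-class $\F$ on $N$ instances with
\[
k=\Big\lfloor\frac{N+3}{b}\Big\rfloor\qquad\text{and}\qquad
\delta(\F)\le\frac c\lambda\log e+b+\log c+6 .
\]
\end{theorem}

\begin{proof}
Let $\eta=2^{-b}e^{-(c+1)/\lambda}/c$. It is enough to achieve
$\delta(\F)\le\log(1/\eta)+4$. If $\eta2^c<16$, a subcube with $c$ fixed labels
does this. So assume $\eta2^c\ge16$.

Choose disjoint sets $X_0,\dots,X_{c-1}\subseteq X$ of size $\lambda$. Build a
complete binary decision tree of depth $c$ in which each node at depth $i<c$
queries a uniformly random instance of $X_i$. Mark each leaf with probability
$\eta$. All these choices are independent. Let $\F$ consist of the functions
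that reach a marked leaf.

For any $f\in\{0,1\}^X$, let $C_f$ be the set of $c$ instances queried on its
path. Let $Y_f$ count the marked leaves, other than the leaf of $f$, that are
reached by functions agreeing with $f$ outside $C_f$. If $f\in\F$, then $C_f$
is a certificate. To teach $f$, reveal $X\setminus C_f$ and, for each of these
$Y_f$ leaves, the instance queried where its path leaves the path of $f$. Hence
$TD_\F(f)\le N-c+Y_f$.

Fix $f$ and condition on the queries along its path. The $c$ subtrees hanging
off this path remain independent, with their original distributions. For a
node of height $j$ in one of them, let $Y$ count the marked leaves that can be
reached from that node by functions agreeing with $f$ outside $C_f$. Write
$\E\,2^{bY}=1+y_j$. Then $y_0=\eta(2^b-1)\le e^{-(c+1)/\lambda}/c$.

An internal node queries an instance of $C_f$ with probability $1/\lambda$, and
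then both children can be reached. Otherwise exactly one can. So
\[
1+y_{j+1}=\Big(1-\frac1\lambda\Big)(1+y_j)+\frac{(1+y_j)^2}{\lambda},
\quad\text{that is,}\quad
y_{j+1}=y_j\Big(1+\frac{1+y_j}{\lambda}\Big).
\]
By induction, $y_j\le y_0e^{j(1+1/c)/\lambda}\le1/c$ for all $j\le c$.
Therefore $\E\,2^{bY_f}\le(1+1/c)^c<e$.

By Markov's inequality and a union bound over the $2^N$ functions, the
probability that some $Y_f$ exceeds $(N+3)/b$ is at most $e/8$. By Chebyshev's
inequality, the probability that fewer than $\eta2^{c-1}$ leaves are marked is
at most $4/(\eta2^c)\le1/4$. As $e/8+1/4<1$, some outcome avoids both events.
Every leaf is reached by $2^{N-c}$ functions, so this outcome gives a
$(c,k)$-class with $\delta(\F)\le\log(1/\eta)+1$.\qed
\end{proof}

The class satisfies $C^1(\F)\ge c-k$ by (\ref{E_Gos}). Taking $b=\sqrt N$ shows
that the quadratic term of Theorem \ref{T_Main} has the right order:

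\begin{corollary}
For all integers $N$ and $c$ with $N^{3/4}\le c\le N$, there is a class with
$c-\sqrt N-3\le C^1(\F)\le c$ and $TD(\F)+C^1(\F)\le\log|\F|+O(c^2/N)$.
\end{corollary}

The two theorems locate a threshold. Let $C^1=(\gamma+o(1))N$ for a fixed
$\gamma\in(0,1)$. A deficiency of at most $\gamma^2N/28$ forces an excess of at
least $(\gamma^2/28-o(1))N$. A deficiency of $4\gamma^2N$ already allows a
bounded excess, by the choice $b=\gamma^2N$.

When $1/\gamma$ is an integer, the threshold is determined within a factor $2$.
The choice $b=\sqrt N$ gives excess $o(N)$ with deficiency at most
$(\gamma^2\log e+o(1))N$. Conversely, Theorem \ref{T_Half} and Pinsker's
inequality $1-h(\frac{1-\gamma}2)\ge\frac12\gamma^2\log e$ show that excess
$o(N)$ requires deficiency at least $(\frac12\gamma^2\log e-o(1))N$.

\section{Bounds for Short Certificates}\label{S_Free}
When $C^1$ is below $\sqrt N$, the gain in Theorem \ref{T_Main} is negligible.
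This section gives two gains that do not depend on $N$.

\subsection{A Bound for $TD$}
Every class satisfies $C^1(\F)\ge\delta(\F)$, with equality for subcubes. We
will show that the excess must grow with the ratio of these two quantities. The
tool is a step that removes one unit of excess.

\begin{lemma}\label{L_Step}
Let $\F$ be a $(c,k)$-class with $c\ge1$ and
$\varepsilon=(k+\delta(\F))/c\le1/56$. Then there is a $(c',k-1)$-class $\F'$
with $c'\ge c/2$ and
\[
(k-1+\delta(\F'))/c'\le56\,\varepsilon\log(1/\varepsilon).
\]
\end{lemma}

\begin{proof}
By Theorem \ref{T_Overlap}, $\varepsilon>0$ and some $f\in\F$ has
$\E_g|C_f\cap C_g|\le14\varepsilon c$. At least half of the members $g$ then
have $|C_f\cap C_g|\le28\varepsilon c\le c/2$. The set $C_f$ has at most
$2^{c\,h(28\varepsilon)}$ subsets of size at most $28\varepsilon c$. So there
are a set $P\subseteq C_f$ with $|P|\le c/2$ and a labeling $\tau$ of $P$ such
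that
\[
\mathcal G=\{g\in\F: C_g\cap C_f=P,\ g|_P=\tau\}
\]
has size at least $|\F|\,2^{-1-c\,h(28\varepsilon)-|P|}$.

Put $X'=X\setminus C_f$ and $c'=c-|P|$. Let $\F'$ consist of the functions on
$X'$ that agree with some $g\in\mathcal G$ on $C_g\setminus P$. Then
$C^1(\F')\le c'\le|X'|$. Restriction to $X'$ maps $\mathcal G$ into $\F'$, and
each image has at most $2^{c'}$ preimages. Hence
\[
\delta(\F')\le\delta(\F)+1+c\,h(28\varepsilon).
\]

Let $\sigma$ be the labeling of $C_f$ that equals $\tau$ on $P$ and $f$
elsewhere. For any $y\in\F'$, the function $\sigma\cup y$ agrees with some
$g\in\mathcal G$ on $C_g$. By Fact \ref{F_Basic} it lies in $\F$, and its
teaching set $W=W_{\sigma\cup y}$ contains $C_f\setminus P$. In particular
$|W\cap C_f|\ge c/2>k$, so by Fact \ref{F_Basic} again $\sigma\ne f|_{C_f}$.
Thus $f|_{C_f}\cup y$ is a different member of $\F$, and it agrees with
$\sigma\cup y$ outside $P$. So $W$ also meets $P$, and
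\[
|W\cap X'|\le(N-c+k)-(c'+1)=|X'|-c'+(k-1).
\]
The set $W\cap X'$ teaches $y$ in $\F'$, because $\sigma\cup y'\in\F$ for every
$y'\in\F'$. So $\F'$ is a $(c',k-1)$-class. Finally, $h(u)\le u\log(e/u)$ gives
\[
\frac{k-1+\delta(\F')}{c'}\le2\varepsilon+2h(28\varepsilon)
\le56\,\varepsilon\log(1/\varepsilon),
\]
which completes the proof.\qed
\end{proof}

\begin{theorem}\label{T_Free}
Let $r=C^1(\F)/(\delta(\F)+1)$. As $r\to\infty$, uniformly in $N$ and $\F$,
\[
TD(\F)+C^1(\F)\ \ge\ N+(1-o(1))\frac{\log r}{\log\log r}.
\]
\end{theorem}

\begin{proof}
Let $c=C^1(\F)$ and $k=\ex(\F)$, and define $L$ by $2^{-L}=(k+\delta(\F))/c$.
We may assume $k\le\log r$. Then $L\ge\log r-\log(k+1)=(1-o(1))\log r$, so it
is enough to prove that $k>(L-6)/(6+\log L)$ whenever $L\ge6$.

Suppose not, and let $u_i=2^{-L}(56L)^i$. Then $2^{-L}\le u_i\le1/64$ for
$0\le i\le k$. Apply Lemma \ref{L_Step} repeatedly, and let $\varepsilon_i$ be
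the value of $\varepsilon$ after $i$ steps. The function $u\log(1/u)$ increases
on $(0,1/e)$. So, for $i\le k$, the bound $\varepsilon_i\le u_i$ allows another
step and gives $\varepsilon_{i+1}\le56u_i\log(1/u_i)\le u_{i+1}$. As
$\varepsilon_0=u_0$, we can take $k+1$ steps. The result is a $(c',-1)$-class,
contradicting Fact \ref{F_Basic}.\qed
\end{proof}

\subsection{A Bound for $aTD$}\label{S_Average}
In the average case the gain can be at most proportional to the density of the
class, as Tribes will show. Counting paths of length two gives such a gain.

\begin{theorem}\label{T_Average}
Let $\F$ have density $\mu=|\F|/2^N<1$. Put $c=C^1(\F)$, $t=N-aTD(\F)$ and
$A=\mu/(1-\mu)$. Then
\[
aTD(\F)+aC^1(\F)\ \ge\ N+\frac{t(At-1)}{2c}.
\]
Consequently $aTD(\F)+\beta\,C^1(\F)\ge N-\frac12$, where
$\beta=2/(1+\sqrt{1+2A})<1$.
\end{theorem}

\begin{proof}
For $f\in\F$, let $I_f$ be the complement of a smallest teaching set, let $K_f$
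be a smallest certificate, and let $B_f=\{x:f^x\notin\F\}$. Then
$I_f\subseteq B_f\subseteq K_f$. For $z\notin\F$, let
$D(z)=\{x: z^x\in\F,\ x\in I_{z^x}\}$. We have $\sum_z|D(z)|=t|\F|$, so by
Cauchy--Schwarz
\[
\sum_{z\notin\F}|D(z)|\,(|D(z)|-1)\ \ge\ |\F|\,t(At-1).
\]
The left side counts the triples $(z,x,y)$ with distinct $x,y\in D(z)$. We
bound their number in two cases.

Suppose $z^{xy}\notin\F$, and put $f=z^x$. Then $x\in I_f$ and $y\in B_f$. Also
$y\notin I_f$, because $f^{xy}=z^y\in\F$. So there are at most
$c\sum_f|B_f\setminus I_f|$ such triples.

Suppose $g=z^{xy}\in\F$. Then $g^x,g^y\in\F$ and $g^{xy}\notin\F$, so one of
$x,y$ lies in $K_g\setminus B_g$. If it is $x$, then $y\in I_{g^x}$ leaves at
most $c$ choices for $y$. The other case is symmetric. So there are at most
$2c\sum_g|K_g\setminus B_g|$ such triples.

The total is at most
$2c\sum_f|K_f\setminus I_f|=2c\,|\F|\,(aTD(\F)+aC^1(\F)-N)$, which proves the
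first claim.

Since $aC^1(\F)\le c$, the first claim gives $At^2+2ct-t\le2c^2$. The number
$\beta$ satisfies $A\beta^2+2\beta=2$. If $t>\beta c+\frac12$, then
$At^2+2ct-t>2c^2+c-t\ge2c^2$, a contradiction.\qed
\end{proof}

Take Tribes with $m$ blocks, where $c\to\infty$ and
$m2^{-c}\to\ln\frac1{1-\mu}$. The density tends to $\mu$, and the fraction of
members with exactly one all-ones block tends to
$\beta^*=\frac{1-\mu}{\mu}\ln\frac1{1-\mu}$. So
$aTD\le N-(\beta^*-o(1))c$. Both $\beta$ and $\beta^*$ equal
$1-\mu/2+O(\mu^2)$, and hence the gain in the coefficient is optimal to first
order in $\mu$. At $\mu=1/2$ they are $\sqrt3-1\approx0.732$ and
$\ln2\approx0.693$.

For comparison, the average sensitivity of $\F$ is $2\mu\,\E_f|B_f|\ge2\mu t$.
Amano \cite{ama11} proved that it is at most $c$, which gives the coefficient
$1/(2\mu)$, and Scheder and Tan \cite{sch13} found its optimal dependence on
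$\mu$. Their bound is stronger than ours for $\mu$ near $1$. At $\mu=1/2$,
sensitivity alone gives no coefficient below $1$, since the parity of $c$
instances has $|B_f|=c$ for every member.

\section{Discussion}
For certificate sizes $c\ge N^{3/4}$, the least possible sum of the excess and
the deficiency has order $c^2/N$. We have not tried to optimize the constant
$14$, and we do not know whether the rate $h(\omega/2)$ in Theorem \ref{T_Half}
is attained.

The excess of the very largest classes is known less precisely. If
$C^1=\gamma N$ and the deficiency is $o(N)$, the least possible excess lies
between $(\gamma^2/14-o(1))N$ and $\gamma N/2$. It would be interesting to
decide whether middle layers are extremal, that is, whether
$2\,TD+C^1\ge2N-o(N)$ for all such classes.

Theorem \ref{T_Free} also leaves a gap. Theorem \ref{T_Tree}, with
$N=\lambda c$, $b=c/\lambda$ and $c$ large, gives classes with $r\ge\lambda/3$
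and excess at most $\lambda^2$. We leave open whether the excess must grow
polynomially in $r$.

\end{document}
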